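# Airy-SPRT: Optimal Differentially Private Sequential Tests at All Error Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A single likelihood ratio process serves Wald's Sequential Probability Ratio Test at every pair of error probabilities. We determine what this property costs under pure differential privacy. A curator publishes one $\varepsilon$-DP transcript of a data stream, and each reader stops at error levels of their choice. Let $\kappa$ be the best rate at which private evidence can grow. For any two equivalent distributions for which the privacy constraint binds, we construct a transcript whose expected log-evidence after $n$ observations is at least
$$n\kappa-(a+o(1))\,(6vn)^{1/3}.$$
Here $-a=-2.338\ldots$ is the first zero of the Airy function and $v$ is an explicit variance. We derive the corresponding bound on the expected sample size, under both hypotheses and at all levels simultaneously. We also prove that the exponent $1/3$ and the constant are optimal among all $\varepsilon$-DP procedures, provided the log-likelihood ratio has no atom at two clipping levels. Earlier private sequential tests and e-processes lose a constant factor in the leading term.

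## 1 Introduction

The Sequential Probability Ratio Test (SPRT) of Wald (1945) stops when the likelihood ratio leaves an interval. It minimizes the expected sample size under both hypotheses (Wald and Wolfowitz, 1948). The error probabilities affect only the interval, so the same process gives an optimal test at every level. Always-valid p-values and e-processes rest on this property.

Under differential privacy (DP), the property has a cost. The DP-SPRT of Michel, Basu and Kaufmann (2025) spends its whole privacy budget on one pair of thresholds. Running it at a second level on the same data spends the budget again.

Suppose that a trial is followed by a sponsor who would act at level $0.05$, a regulator who asks for $0.001$, and a later analyst who has not yet chosen a level. All of them need one private record of the evidence, updated as patients arrive. Frequent updates use privacy budget, while rare updates leave the record out of date. We solve this trade-off to second order.

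**Related Work.** Canonne et al. (2019) showed that noisy clipped likelihood ratios give fixed-sample private tests of optimal order. Zhang, Mei and Cummings (2022) studied a private SPRT with Gaussian noise. Michel et al. (2025) gave a calibrated $\varepsilon$-DP test for Bernoulli data. Their upper and lower bounds agree up to a constant factor when the errors are small and the hypotheses are close. They asked for stronger optimality guarantees beyond Bernoulli distributions.

Private e-values were introduced by Csillag and Mesquita (2025). The closest work to ours is that of Jacobsen et al. (2026). They identified the rate $\kappa$ and the clipped statistic used below for arbitrary distributions; the Bernoulli rate appears in Azize et al. (2025). They showed that a single release at a known time $n$ loses only $O(\log n)$ in log-evidence, and they proved the first-order lower bound on stopping times. Their e-process matches that bound up to a multiplicative factor. Multiplying their e-values over batches of tuned length would still lose about $\sqrt{n\log n}$.

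We borrow a tool from smart-meter privacy. Li, Khisti and Mahajan (2018) found the least information that must leak when a battery buffers an i.i.d. demand. Our Track release is their charging policy, and Step 3 of our lower bound is a version of their converse. The squared Airy density is known to minimize Fisher information under a first-moment constraint, and Alghamdi et al. (2023) used this fact to design additive noise. The same density describes Brownian motion held above a curved barrier (Ferrari and Spohn, 2005).

**Contributions.** (1) We introduce the Ledger mechanism, which reports repeatedly on a statistic whose sensitivity already equals the whole privacy budget. (2) We use it to build Airy-SPRT, an $\varepsilon$-DP transcript that yields a correct test at every level and attains the rate $\kappa$ with a loss of order $n^{1/3}$. (3) We prove a lower bound for all private procedures with the same second-order constant. The main step shows that each nat released about the path of the statistic costs one nat of evidence.

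Privacy and correctness hold exactly. The efficiency results are asymptotic, with the two distributions and $\varepsilon$ fixed.

## 2 Preliminaries: Sequential Tests, Private Monitors, and Clipped Likelihood Ratios

**Sequential tests.** Let $\nu_0\neq\nu_1$ be mutually absolutely continuous distributions. Under $\mathbb P_i$, the observations $X_1,X_2,\dots$ are i.i.d. from $\nu_i$. All spaces are standard Borel. A test $(\tau,\hat d)$, with $\tau\ge1$, is *$(\alpha,\beta)$-correct* if $\mathbb P_0(\hat d=1)\le\alpha$ and $\mathbb P_1(\hat d=0)\le\beta$.

**Private monitors.** We use the continual observation model of Dwork et al. (2010).

**Definition 1 (Private Monitor).** A *monitor* publishes an output $O_n$ after each observation, and the law of $O_{1:n}$ depends only on $x_{1:n}$. It is *$\varepsilon$-DP* if
$$\Pr[O_{1:n}\in E\mid x]\le e^\varepsilon\Pr[O_{1:n}\in E\mid x']$$
for every $n$, every measurable $E$, and all streams $x,x'$ that differ in one observation. A test is *read from the monitor* if its stopping and decision rules use only the outputs.

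Any number of tests can be read from one monitor at no further privacy cost. Conversely, a countable family of tests that is jointly $\varepsilon$-DP defines a monitor, which announces each decision when it is made.

A process $e^{L_n}$ computed from the outputs is an *e-process* for $\mathbb P_0$ if $\mathbb E_0[e^{L_\tau}]\le1$ at every finite stopping time of the outputs.

**Clipped likelihood ratios.** Let $\Lambda=\log(d\nu_1/d\nu_0)$. Following Jacobsen et al. (2026), set
$$g=\min\{c+\varepsilon,\max\{c,\Lambda\}\},\qquad \kappa=\mathbb E_1[g],$$
where $c\in[-\varepsilon,0]$ is chosen so that $\mathbb E_0[e^g]=1$. Such a $c$ exists by continuity. With $\nu_*=e^g\nu_0$, we have $\kappa=\mathrm{KL}(\nu_*,\nu_0)+\varepsilon\,\mathrm{TV}(\nu_1,\nu_*)>0$. Our second-order term depends on
$$v=\varepsilon^2\frac{p_+p_-}{p_++p_-},\qquad p_+=\nu_1(g=c+\varepsilon),\quad p_-=\nu_1(g=c).$$
These are the *quantities of hypothesis 1*. Those of hypothesis 0 are obtained by exchanging $\nu_0$ and $\nu_1$. Every result below has a symmetric version under $\mathbb P_0$.

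We assume throughout that **privacy binds**:
$$\operatorname{ess\,sup}\Lambda-\operatorname{ess\,inf}\Lambda>\varepsilon.$$
Then $\nu_*\ne\nu_1$. Hence both $A^+=\{\Lambda>c+\varepsilon\}$ and $A^-=\{\Lambda<c\}$ have positive probability, and $v>0$.

## 3 Ledger Mechanism

The sum $S_n=\sum_{i\le n}g(X_i)$ has sensitivity $\varepsilon$. Diverting a fixed fraction of the budget to interim reports would therefore reduce the rate $\kappa$. The Ledger mechanism pays for its reports out of the statistic instead.

**Algorithm 1 (Ledger).** Keep a hidden balance $W$, started at a public value. Perform a sequence of the following operations, chosen from public information.

- *Deposit.* Read a new observation $x$ and set $W\leftarrow W+g(x)$.
- *Release.* Given a probability measure $\pi$ and positive densities $k(\cdot\mid W)$ with respect to $\pi$, publish $o\sim k(o\mid W)\pi(do)$. Then set $W\leftarrow W-\log k(o\mid W)$.

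We call $W\mapsto W-\log k(o\mid W)$ the *update map* of the release.

**Theorem 1.** (i) Suppose that, along every output sequence, the update maps are nondecreasing and have Lipschitz constants $\lambda_1,\lambda_2,\ldots\ge1$ with $\prod_r\lambda_r\le2$. Then replacing one observation $x$ by $x'$ changes the log-density of any finite output sequence by at most $|g(x)-g(x')|$.

(ii) Under $\mathbb P_0$, $e^W$ is a martingale along the sequence of operations.

We use three releases. Let $\varphi(u)=\frac13e^u$ for $u\le0$ and $\varphi(u)=\frac13e^{-u/2}$ for $u>0$. Let $F$ be its distribution function, and let $U$ be a public number.

- **Check** outputs *pass* with probability $F(W-U)$ and *alarm* otherwise. Its reference measure gives mass $\delta\le2/3$ to *alarm*.
- **Close** outputs $z=W-Z$ with $Z\sim\varphi$. Its reference measure has a positive Lebesgue density $\pi(z)$.
- **Track** takes a density $\rho$ and a reference measure $\mu$ supported in $[-s,s]$. With $y=W-U$, it uses
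$$k(o\mid y)=\frac{\rho(y-o)}{(\rho*\mu)(y)}.$$

Repeated Checks are a relative of AboveThreshold with Gumbel noise, whose output probabilities also telescope (Durfee, 2023).

**Lemma 1.** The update maps below are nondecreasing.

(i) For Check, the map is $1$-Lipschitz on a pass and $\frac32$-Lipschitz on an alarm. After a pass, $W\ge U$. An alarm lowers $W$ by at most $\log(1/\delta)$.

(ii) For Close, the map is $\frac32$-Lipschitz. Afterwards, $W\ge z+\log\pi(z)$.

(iii) For Track, assume $|(\log\rho)'|\le1/w$, $|(\log\rho)''|\le2/w^2$ and $4s\le w^2$. Then $|\log k|\le2s/w$ and $|\partial_y\log k|\le4s/w^2$, so the map is $(1+4s/w^2)$-Lipschitz.

Both results are proved in Appendix B.

## 4 A Private Sequential Probability Ratio Test for All Levels

### 4.1 General Definition

Airy-SPRT publishes two scores $L^0$ and $L^1$, where $L^i$ measures the evidence for hypothesis $i$. It works in epochs, and each epoch updates one score. Track keeps a public level $U$ slightly below the hidden balance, and Check certifies $U$ as a valid score.

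An epoch that starts after $t$ observations uses the parameters
$$\ell=(6vt)^{1/3},\quad h=\frac{t^{1/3}}{\log t},\quad w=\frac{t^{1/3}}{\log^3t},\quad m=\lceil t^{3/10}\rceil,\quad s=\sqrt m\,\log t.$$
Its number of blocks $K$ is drawn uniformly from $\{\lceil t^{2/5}\rceil+1,\dots,2\lceil t^{2/5}\rceil\}$. Fix $t_0\ge8$ such that $16Ks\le w^2$ and $2s\le w$ for all $t\ge t_0$ and all possible $K$.

**The target gap.** Let $\mathsf A$ have density proportional to $\mathrm{Ai}(x-a)^2$ on $x>0$. Let $\mathsf B$ be an independent standard logistic variable. We take $\rho$ to be the density of $h+\ell\mathsf A+w\mathsf B$.

**Observations with spare budget.** When $g(x)$ lies strictly between the clipping levels, some budget is unused. To use it, let $\bar g=\mathbb E_1[g\mid g\in\{c,c+\varepsilon\}]$ and
$$f=(g-\bar g)\,\mathbf 1\Big\{c+\frac{\varepsilon}{\log t}\le g\le c+\varepsilon-\frac{\varepsilon}{\log t}\Big\}.$$
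For Bernoulli data, $f=0$. For a block of $m$ observations and independent noise $Y\sim\mathrm{Lap}(\log t)$, put
$$V=\sum_{\text{block}}f(X)+m\,\mathbb E_1[g-f]+Y,\qquad \xi=\sum_{\text{block}}g(X)-V.$$
We take $\mu$ to be the law of $\xi$ under $\mathbb P_1$, conditioned on $|\xi|\le s$.

**Algorithm 2 (Airy-SPRT).** Set $L^0=L^1=0$ and discard the first $t_0$ observations. Then repeat the following epoch.

1. Read one *pilot* observation $X$. Publish the bit $\mathbf 1\{\Lambda(X)>0\}$, flipped with probability $1/(1+e^\varepsilon)$. Choose the hypothesis $i$ whose expected bit is closest to the average of all pilot bits so far. Use the quantities of hypothesis $i$, and write $L$ for $L^i$.
2. Draw and publish $K$ and $G_0\sim\rho$. Open a ledger with $W=L$, and set $U=L-G_0$.
3. For $j=1,\dots,K$, wait for $m$ new observations, and then:
   - (a) Deposit them, publish $V_j$, and set $U\leftarrow U+V_j$.
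   - (b) Run Track to get $o_j$, and set $U\leftarrow U+o_j$.
   - (c) Run Check with $\delta=t^{-2}$. On a pass, set $L\leftarrow U$. On an alarm, set $L\leftarrow L-\varepsilon m-1-2\log t$, discard the observations of the remaining blocks, and omit step 4.
4. Run Close with $\pi(z)=e^{-|z-U|/t}/(2t)$, and set $L\leftarrow z+\log\pi(z)$.

Write $L_n^i$ for the score after all operations at time $n$. A reader with levels $(\alpha,\beta)$ uses $\tau=\min(\tau_0,\tau_1)$, where
$$\tau_1=\inf\{n:L^1_n\ge\log(1/\alpha)\},\qquad \tau_0=\inf\{n:L^0_n\ge\log(1/\beta)\},$$
and decides $\hat d=i$ if $\tau=\tau_i$. The monitor does not depend on $\alpha$ or $\beta$.

### 4.2 Analysis

**(i) Privacy.** Each observation is used in at most one epoch, and each epoch meets the condition of Theorem 1.

**Theorem 2 (Privacy).** Airy-SPRT is an $\varepsilon$-DP monitor.

**(ii) Correctness.** A published score never exceeds the hidden balance.

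**Theorem 3 (Correctness).** The process $e^{L^1_n}$ is an e-process for $\mathbb P_0$, and $e^{L_n^0}$ is an e-process for $\mathbb P_1$. For all $\alpha,\beta\in(0,1)$, the test $(\tau,\hat d)$ is $(\alpha,\beta)$-correct.

**(iii) Sample Complexity.**

**Theorem 4 (Sample Complexity).** As $n\to\infty$,
$$\mathbb E_1[L^1_n]\ge n\kappa-(a+o(1))(6vn)^{1/3}.$$
As $\alpha\to0$, uniformly in $\beta\in(0,1)$,
$$\mathbb E_1[\tau]\le\frac{\log(1/\alpha)}{\kappa}+\frac{a+o(1)}{\kappa}\left(\frac{6v\log(1/\alpha)}{\kappa}\right)^{1/3}.$$

Informally, the loss has two parts. The gap $W-U$ has mean about $\frac23a\ell$. Holding the gap at this scale costs about $\frac23av/\ell^2$ nats per observation, which adds up to $\frac13a\ell$ by time $t$. Appendix C gives the proof.

## 5 On the Optimality of Airy-SPRT

### 5.1 Comparison with a Lower Bound

Define the *deficit* of a monitor by
$$r_n=n\kappa-\mathrm{KL}\big(\mathbb P_1^{O_{1:n}},\mathbb P_0^{O_{1:n}}\big).$$
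By the Donsker–Varadhan inequality, every e-process for $\mathbb P_0$ computed from the monitor satisfies $\mathbb E_1[L_n]\le n\kappa-r_n$.

**Theorem 5 (Lower Bound for Private Monitors).** Assume that $\nu_1(\Lambda\in\{c,c+\varepsilon\})=0$. Every $\varepsilon$-DP monitor satisfies the following.

(i) Its deficit obeys
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\cdot\frac{r_n}{(6vn)^{1/3}}\ge a.$$

(ii) If $(\tau^{(b)},\hat d^{(b)})$ is an $(e^{-b},e^{-b})$-correct test read from the monitor for each integer $b\ge1$, then
$$\limsup_{b\to\infty}\frac{\kappa\,\mathbb E_1[\tau^{(b)}]-b}{(6vb/\kappa)^{1/3}}\ge a.$$

The proof is in Appendix D. Some averaging over $n$ is necessary, because a monitor can have a logarithmic deficit along a sparse sequence of times. Combining Theorems 2–5 gives the main result.

**Corollary 1 (Exact Price of Private Monitoring).** Under the assumption of Theorem 5,
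$$\min\ \limsup_{n\to\infty}\frac{n\kappa-\mathbb E_1[L_n]}{(6vn)^{1/3}}\;=\;\min\ \limsup_{\alpha\to0}\frac{\kappa\,\mathbb E_1[\tau_\alpha]-\log(1/\alpha)}{\big(6v\log(1/\alpha)/\kappa\big)^{1/3}}\;=\;a.$$
The first minimum is over all $\varepsilon$-DP e-processes for $\mathbb P_0$. The second is over all families of $(\alpha,\alpha)$-correct tests $(\tau_\alpha,\hat d_\alpha)$ read from one $\varepsilon$-DP monitor. Airy-SPRT attains both minima.

### 5.2 Examples

For Gaussians with different means and equal variance, both assumptions hold for every $\varepsilon>0$.

For Bernoulli means $p_0<p_1$, they hold exactly when $\varepsilon<\log\frac{p_1(1-p_0)}{p_0(1-p_1)}$. In that case,
$$\kappa=\varepsilon p_1-\log(1-p_0+p_0e^\varepsilon),\qquad v=\varepsilon^2p_1(1-p_1).$$

In both examples the symmetric assumptions also hold, so one transcript is second-order optimal under both hypotheses.

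## 6 Discussion and Future Work

Without privacy, keeping the evidence current at all times costs nothing. With privacy, it costs $a(6vn)^{1/3}$ nats, while one scheduled release costs $O(\log n)$. The variance $v$ counts only fluctuations between the two clipping levels, since the other fluctuations can be reported with unused budget.

Our parameters were chosen to keep the proof short. They make $t_0$ very large and the $o(1)$ terms slow to decay, and we make no claim about performance at moderate sample sizes. A practical tuning of the Ledger mechanism remains open. So do composite hypotheses and the exact constant when $\Lambda$ has an atom at a clipping level.

# Appendix

## A A Primer on the Airy Function

We use the following standard facts (Abramowitz and Stegun, 1964, §10.4). The function $\mathrm{Ai}$ solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. It vanishes at $-a$ and is positive on $(-a,\infty)$. As $x\to\infty$, it decays faster than exponentially, and $-\mathrm{Ai}'(x)/\mathrm{Ai}(x)=\sqrt x+O(1/x)$.

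**Lemma 2.** We have $\mathbb E[\mathsf A]=2a/3$. The density $\rho$ satisfies $|(\log\rho)'|\le1/w$ and $|(\log\rho)''|\le2/w^2$. For every real $u$,
$$\mathrm{KL}\big(\rho(\cdot-u),\rho\big)\le\frac{2a}{3}\,\frac{u^2}{\ell^2}\,e^{|u|/(2w)}.$$

*Proof.* Write the density of $\mathsf A$ as $\psi^2$, where $\psi''=(x-a)\psi$ and $\psi(0)=0$. Multiply this equation by $\psi$, and separately by $2x\psi'$, and integrate by parts on $(0,\infty)$. This gives
$$\int\psi'^2=a-\mathbb E[\mathsf A]=2\mathbb E[\mathsf A]-a.$$
Thus $\mathbb E[\mathsf A]=2a/3$, and $\mathsf A$ has Fisher information $4\int\psi'^2=4a/3$. Convolution does not increase Fisher information, so that of $\rho$ is at most $J=4a/(3\ell^2)$.

The first two derivatives of the logistic density are bounded in absolute value by the density itself. After scaling and convolution, $|\rho'|\le\rho/w$ and $|\rho''|\le\rho/w^2$. The two derivative bounds follow.

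Let $\Phi(u)=\int\rho(x)\log\frac{\rho(x)}{\rho(x+u)}\,dx$, which is the divergence in the statement. Then $\Phi(0)=\Phi'(0)=0$. Integration by parts, Cauchy–Schwarz and $\rho(x)\le e^{|u|/w}\rho(x+u)$ give
$$\Phi''(u)=\int\rho'(x)(\log\rho)'(x+u)\,dx\le Je^{|u|/(2w)}.$$
Integrating twice finishes the proof. ∎

**Lemma 3.** For every $\eta>0$, there are a constant $C$ and a bounded function $u:\mathbb R\to\mathbb R$, with bounded Lipschitz derivative, such that
$$u'(x)-u(x)^2\ge a-\eta-x^+-Cx^-\qquad\text{for all }x.$$

*Proof.* Let $a'=a-\eta/2$. For $x\ge0$, start with $u(x)=-\mathrm{Ai}'(x-a')/\mathrm{Ai}(x-a')$. This function is smooth and satisfies $u'-u^2=a'-x$. The asymptotic expansion above then gives $u'(x)\to0$.

Choose $R$ with $|u'(R)|\le\eta/4$. Beyond $R$, modify $u$ by bringing $u'$ linearly to zero and keeping it there. Do this over an interval short enough that $u^2$ changes by at most $\eta/4$. Then $u'-u^2\ge a-\eta-R$ on $[R,\infty)$.

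To the left of $0$, bring $u'$ linearly to zero over $[-1,0]$ and keep it there. The function $u'-u^2$ is Lipschitz and equals $a'$ at $0$, which provides $C$. ∎

## B Privacy and Correctness: Proofs of Theorems 1–3

**Proof of Theorem 1.** Fix the outputs. The reference measures do not depend on the data, and the log-density with respect to them telescopes:
$$\sum_{\text{releases}}\log k=W_{\rm start}+\sum_{\text{deposits}}g(x_i)-W_{\rm end}.$$
Replacing $x$ by $x'$ changes one deposit by $\Delta=g(x')-g(x)$. The composition of the later operations is nondecreasing and $2$-Lipschitz. Hence $W_{\rm end}$ changes by $\lambda\Delta$ for some $\lambda\in[0,2]$. The log-density changes by $(1-\lambda)\Delta$, which proves (i).

A deposit multiplies $e^W$ by $e^{g(X)}$, which has mean one under $\mathbb P_0$. A release multiplies it by $1/k(o\mid W)$, whose conditional mean is $\int d\pi=1$. This proves (ii). ∎

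**Proof of Lemma 1.** We have $F(u)=e^u/3$ for $u\le0$ and $F(u)=1-\frac23e^{-u/2}$ for $u\ge0$. Therefore
$$F'/F\in[0,1],\qquad F'/(1-F)\in[0,\tfrac12],\qquad F(u)\le e^u/3.$$
A pass maps $W$ to $W-\log F(W-U)+\log(1-\delta)$. An alarm maps it to $W-\log(1-F(W-U))+\log\delta$. These formulas give (i).

Close maps $W$ to $W-\log\varphi(W-z)+\log\pi(z)$. This map has slopes $0$ and $3/2$, and $\varphi(u)\le e^u$. This gives (ii).

For Track, $(\rho*\mu)(y)$ is an average of the values $\rho(y-o')$ with $|o'|\le s$. Its logarithmic derivative is a weighted average of the values $(\log\rho)'(y-o')$. Since $|o-o'|\le2s$, we obtain (iii). ∎

**Proof of Theorem 2.** Fix a finite transcript and replace one observation $x$ by $x'$. Each ledger opens at a public value, so only the factors of the transcript density from one epoch can change. A pilot observation is protected by randomized response, and a discarded observation has no effect.

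Now suppose the observation is deposited. The epoch contains at most $K$ Tracks, and at most one alarm or Close. By Lemmas 1 and 2, the product of the Lipschitz constants is at most
$$\tfrac32(1+4s/w^2)^K\le\tfrac32e^{1/4}<2.$$
Theorem 1 bounds the change in the log-density of the ledger's releases by $|g(x)-g(x')|\le\varepsilon$.

The only other factor that can change is the Laplace density of one $V_j$, and it changes only if $f(x)\ne f(x')$. In that case, one of $g(x),g(x')$ is at least $\varepsilon/\log t$ away from both clipping levels. Hence $|g(x)-g(x')|\le\varepsilon-\varepsilon/\log t$. Since $|f(x)-f(x')|\le\varepsilon$, the Laplace log-density changes by at most $\varepsilon/\log t$. The total is at most $\varepsilon$. ∎

**Proof of Theorem 3.** Let $W^1$ be the balance while a ledger for hypothesis 1 is open, and let $W^1=L^1$ otherwise.

Lemma 1 gives $L^1\le W$ after each pass and each Close. The same holds after an alarm. Indeed, it held before that block, and the deposits, Track and alarm lower $W$ by at most $\varepsilon m$, $1$ and $2\log t$ respectively. In particular, ending a ledger can only lower $W^1$.

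Consider the filtration generated by the operations completed by time $n$, where a block is deposited only once it is full. It contains the filtration of the outputs. By Theorem 1(ii), $e^{W^1_n}$ is a nonnegative $\mathbb P_0$-supermartingale in this filtration. It starts at one and dominates $e^{L^1_n}$. Optional stopping gives the e-process property, and Ville's inequality gives $\mathbb P_0(\tau_1<\infty)\le\alpha$. The other score is symmetric. ∎

## C Sample Complexity: Proof of Theorem 4

We work under $\mathbb P_1$ and write $L_n=L_n^1$ and $R_n=S_n-L_n$. The epoch boundaries are independent of the data and of the other random draws. We condition on them until the last step, and our estimates are uniform in them.

A probability is *negligible* if it is $O(t^{-p})$ for every $p$. The notation $\tilde O$ hides powers of the logarithm.

**Lemma 4 (One Epoch).** Consider the epoch from time $t$ to time $t'=t+1+Km$, and let $\Delta_n=R_n-R_t$. As $t\to\infty$:

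(a) For each $p$, the $L^p$ norm of $\max_{t\le n\le t'}|\Delta_n|$ is $O(t)$. Outside a negligible event, this maximum is $\tilde O(t^{1/3})$ and $|\Delta_{t'}|=\tilde O(t^{13/60})$.

(b) $\mathbb E[\Delta_{t'}]\le(\frac{2a}3+o(1))\,v\,(t'-t)/\ell^2$.

(c) For every deterministic interval $I\subset[t,t')$ of length at most $t^{3/5}$, we have $\mathbb E[\max_{n\in I}\Delta_n^+]\le(\frac{2a}3+o(1))\ell$.

*Proof.* A pass sends $W$ into $[W-2,\max(W,U)+\log3]$. Together with the sizes of the other updates, this shows that
$$\max_{t\le n\le t'}|\Delta_n|=O\Big(K(m+s)+|G_0|+\sum_j|Y_j|+|Z|\Big).$$
The moment bound in (a) follows. By Cauchy–Schwarz, negligible events therefore contribute $o(1)$ to the expectations in (b) and (c).

**Step 1: A stationary chain.** Define
$$G_j=G_{j-1}+\xi_j-o_j,\qquad y_j=G_{j-1}+\xi_j.$$
Let $\bar{\mathbb P}$ be the law under which $G_0\sim\rho$, the $\xi_j$ are i.i.d. from $\mu$, and $o_j$ is drawn from $k(o\mid y_j)\mu(do)$.

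If $G_{j-1}\sim\rho$, then $(y_j,o_j)$ has law $\rho(y-o)\,dy\,\mu(do)$. By induction, $G_j\sim\rho$ is independent of $o_1,\dots,o_j$, and these are i.i.d. from $\mu$.

As $t\to\infty$, the function $g-f$ converges boundedly to $g$ on $\{g\in\{c,c+\varepsilon\}\}$ and to $\bar g$ elsewhere. The limit has variance $v$. Conditioning on $|\xi|\le s$ lowers the second moment, so
$$\int o^2\mu(do)\le(v+o(1))m.$$

Let $Q(y)=\int k(o\mid y)\log k(o\mid y)\,\mu(do)$. Then $\bar{\mathbb E}[Q(y_j)]$ is the mutual information between $o_j$ and $y_j=G_j+o_j$. Bounding it with the reference density $\rho$ and applying Lemma 2, we get
$$\bar{\mathbb E}[Q(y_j)]\le\int\mathrm{KL}\big(\rho(\cdot-o),\rho\big)\mu(do)\le\Big(\frac{2a}3+o(1)\Big)\frac{vm}{\ell^2}.\tag{1}$$

**Step 2: The debits.** Suppose the epoch is assigned to hypothesis 1 and its first $j$ Checks pass. After block $j$ we then have $W-U=G_j-D_j$, where $D_0=0$ and
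$$k_j=k(o_j\mid y_j-D_{j-1}),$$
$$D_j=D_{j-1}+\log k_j+\log F(G_j-D_{j-1}-\log k_j)-\log(1-t^{-2}).$$
We use this recursion to define $D_j$ for every sequence $(G_0,\xi_1,o_1,\dots)$.

Let $\mathcal E_j$ be the event that $h/2\le G_i\le\ell\log^2t$ for all $0\le i\le j$. Since $h/w=\log^2t$, the probability $\bar{\mathbb P}(\mathcal E_K^c)$ is negligible. On $\mathcal E_j$ and for large $t$, induction and Lemma 1(iii) give, for all $i\le j$,
$$|D_i|\le3is/w\le\bar D,\qquad \bar D:=3Ks/w=\tilde O(t^{13/60}).$$
In this induction, each argument of $F$ is at least $h/4$, so $1-F\le e^{-h/8}$.

**Step 3: Comparison with the algorithm.** Define $\mathbb P'$ like $\bar{\mathbb P}$, but draw $o_j$ using $y_j'=y_j-D_{j-1}\mathbf 1_{\mathcal E_{j-1}}$ in place of $y_j$.

Each one-step density ratio has conditional mean one under $\bar{\mathbb P}$. Its logarithm is at most $4s\bar D/w^2=\tilde O(t^{-3/10})$ in absolute value. Consequently,
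$$\bar{\mathbb E}\big[(d\mathbb P'/d\bar{\mathbb P})^2\big]\le\big(1+\tilde O(t^{-3/5})\big)^K=1+\tilde O(t^{-1/5}).$$
By Cauchy–Schwarz, $\mathbb P'(\mathcal E_K^c)$ is negligible and
$$\mathrm{TV}(\mathbb P',\bar{\mathbb P})=\tilde O(t^{-1/10}).\tag{2}$$

Couple the actual epoch with $\mathbb P'$ one step at a time. The two agree, and all Checks pass, unless one of the following occurs:

- the pilot bits select hypothesis 0;
- some actual $\xi_j$ has $|\xi_j|>s$;
- $\mathcal E_K$ fails;
- an alarm occurs at a block $j$ for which $\mathcal E_j$ holds.

There are $\Omega(t^{3/10})$ pilot bits. The first two events are therefore negligible, by Hoeffding's inequality and the Laplace tail. The last two were bounded above. We also exclude the negligible event $|Z|>\log^2t$.

On the remaining event, at the time $n$ when block $j$ passes its Check,
$$W=L_t+S_n-S_{t+1}-D_j,\qquad U=L_t+S_n-S_{t+1}-G_j.$$
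For $n<t'$, it follows that $\Delta_n=G_j+O(m)$, where $j\ge1$ is the last completed block. If no block is complete, $\Delta_n=O(m)$. After Close,
$$\Delta_{t'}=g(X_{t+1})+D_K+Z+\log(2t)+|z-U|/t=D_K+O(\log^2t).$$
This proves (a).

**Step 4: Expectations.** On $\mathcal E_K$, we have $D_K\le\sum_j\log k(o_j\mid y_j')+1$, and each summand is always bounded by one in absolute value. Thus
$$\mathbb E[\Delta_{t'}]\le\sum_{j\le K}\mathbb E'[Q(y_j')]+O(\log^2t).$$
Lemma 1(iii) gives
$$0\le Q\le(e^{2s/w}-1)^2=\tilde O(m/\ell^2),\qquad |Q'|=\Big|\int\partial_yk\,\log k\,d\mu\Big|\le 8s^2/w^3.$$
Replacing $y_j'$ by $y_j$ changes $Q$ by at most $8s^2\bar D/w^3=o(m/\ell^2)$. By (2), replacing $\mathbb P'$ by $\bar{\mathbb P}$ also changes its mean by $o(m/\ell^2)$. Since $\log^2t=o(Km/\ell^2)$, inequality (1) proves (b).

For (c), the interval $I$ involves $O(t^{3/5}/m)$ consecutive block indices. Under $\bar{\mathbb P}$, the increments of $G_j$ are differences of two i.i.d. sequences with the same law $\mu$. Apply Doob's $L^2$ inequality to each centred sequence. Over these indices, we obtain
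$$\bar{\mathbb E}\Big[\max_jG_j^+\Big]\le\bar{\mathbb E}|G_0|+O(t^{3/10})=\Big(\frac{2a}3+o(1)\Big)\ell.$$
On $\mathcal E_K$ this maximum is at most $\ell\log^2t$. Hence (2) transfers the bound to $\mathbb P'$ on that event, with error $o(\ell)$. Since $m=o(\ell)$, this proves (c). ∎

**Proof of Theorem 4.**

**Step 1: Fixed times.** Sum Lemma 4(b) over the epochs completed by time $n$. Since $t'/t\to1$, the total is at most
$$(1+o(1))\,\frac{2av}{3}\int_0^n(6vt)^{-2/3}dt=\Big(\frac a3+o(1)\Big)(6vn)^{1/3}.$$
The first $t_0$ observations contribute $O(1)$. Adding Lemma 4(c) for the current epoch gives $\mathbb E[R_n]\le(a+o(1))(6vn)^{1/3}$. This is the first claim.

**Step 2: Concentration.** Epochs that start before $n^{1/5}$ contribute $O(n^{2/5})$ to $\max_{j\le n}|R_j|$ in every $L^p$. There are $O(n^{3/10})$ later epochs up to time $n$. By Lemma 4(a), they contribute $\tilde O(n^{31/60})$ outside a negligible event. Markov's inequality, together with Hoeffding's inequality for $S_j$, now gives
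$$\mathbb P\Big(\max_{j\le n}|L_j-j\kappa|>n^{0.55}\Big)=O(n^{-p})\quad\text{for every }p.\tag{3}$$

**Step 3: Stopping.** Let $b=\log(1/\alpha)$, $n=b/\kappa$ and $I=[n-n^{0.58},n+n^{0.58}]$. Apply (3) at horizon $2n$ and at all larger horizons. This shows that $\tau_1-1\in I$ outside a negligible event, and that $\mathbb E[\tau_1^2]=O(n^2)$.

Since $L_{\tau_1-1}<b$, we have $S_{\tau_1}\le b+\varepsilon+R_{\tau_1-1}$. Wald's identity, with Cauchy–Schwarz on the negligible event, yields
$$\kappa\,\mathbb E[\tau_1]=\mathbb E[S_{\tau_1}]\le b+\varepsilon+\mathbb E\Big[\max_{j\in I}R_j\Big]+o(1).$$
If $I$ contains no epoch boundary, the argument of Step 1 bounds the last expectation by $(a+o(1))(6vn)^{1/3}$. Otherwise $I$ meets two epochs, and Lemma 4 bounds it by $O(n^{1/3})$.

Finally, we average over the boundaries. Only $O(1)$ epochs start close enough to $I$ to end in it. Given the earlier boundaries, each does so with probability $O(n^{0.58-0.7})=o(1)$, because its $K$ is uniform. The second claim follows, since $\tau\le\tau_1$. ∎

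## D Lower Bound: Proof of Theorem 5

Notation introduced here is local to this appendix. Expectations and information quantities are under $\mathbb P_1$ unless stated otherwise.

By privacy, the laws of $O_{1:n}$ on different streams are mutually absolutely continuous. Let $p(o\mid x)$ be jointly measurable densities with respect to one of these laws, and let $p_i(o)$ be the output density under $\mathbb P_i$. Inequalities between densities hold almost everywhere, by Fubini's theorem.

**Step 1: Privacy gives monotonicity.** Define $\Psi_o(x)=e^{-S_n(x)}p(o\mid x)$, so that $p_0(o)=\mathbb E_{\nu_*^n}[\Psi_o]$.

Moving one coordinate from $A^+$ to $A^-$ multiplies $e^{-S_n}$ by $e^\varepsilon$. It multiplies $p(o\mid x)$ by at least $e^{-\varepsilon}$. Hence such a move cannot decrease $\Psi_o$.

Let $\tilde\nu$ be a distribution with $\tilde\nu\ge\nu_*$ on $A^+$, $\tilde\nu\le\nu_*$ on $A^-$, and $\tilde\nu=\nu_*$ elsewhere. A maximal coupling turns $\tilde\nu$ into $\nu_*$ using only these moves. Therefore
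$$p_0(o)\ge\mathbb E_{\tilde\nu^n}[\Psi_o].\tag{4}$$
Taking $\tilde\nu=\nu_1$ gives $\mathbb E[e^{-S_n}p_1(O)/p_0(O)]\le1$. Jensen's inequality then shows that $r_n\ge0$.

Now fix a small $\eta>0$ and let
$$A_\eta^+=\{\Lambda>c+\varepsilon+\eta\},\qquad A_\eta^-=\{\Lambda<c-\eta\},\qquad q_\pm=\nu_1(A^\pm_\eta)>0.$$
Put $v_\eta=\varepsilon^2q_+q_-/(q_++q_-)$. By the assumption on atoms, $v_\eta\to v$ as $\eta\to0$.

From now on, $\tilde\nu$ has density $1-\zeta/q_+$ on $A_\eta^+$, density $1+\zeta/q_-$ on $A_\eta^-$, and density $1$ elsewhere, with respect to $\nu_1$. Choose $\zeta>0$ small enough that these values lie in $[e^{-\eta},e^\eta]$. Then (4) applies.

Fix a large horizon $N$. Split the stream into blocks of length $m=\lceil(\log N)^{5/4}\rceil$, and let $J=\lfloor N/m\rfloor$. Define:

- $Z_i=*$ if $X_i\in A_\eta^+\cup A_\eta^-$, and $Z_i=X_i$ otherwise;
- $M_j$, the number of stars in block $j$;
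- $T_j$, the number of observations of block $j$ that lie in $A_\eta^+$.

A superscript $j$ denotes the history through block $j$. The sequence $Z$ has the same law under $\nu_1$ and $\tilde\nu$. Given $Z$, the $T_j$ are independent binomials with $M_j$ trials. Their success probability is $\gamma=q_+/(q_++q_-)$ under $\nu_1$, and some $\gamma'\in(0,\gamma)$ under $\tilde\nu$. Given $(Z,T)$, the data have the same law in both cases, and $S_{jm}$ is determined.

**Step 2: Released information is lost evidence.** At time $n=jm$, define
$$\tilde p(o\mid Z^j)=\mathbb E_{\tilde\nu}[\Psi_o\mid Z^j],\qquad \hat L_j=\log\frac{p_1(O^j\mid Z^j)}{\tilde p(O^j\mid Z^j)},\qquad \imath_j=\log\frac{p_1(O^j\mid Z^j,T^j)}{p_1(O^j\mid Z^j)}.$$
Let $I_j=\mathbb E[\imath_j]=I(T^j;O^j\mid Z^j)$. By (4), $\mathbb E[e^{-\hat L_j}p_1(O^j)/p_0(O^j)]\le1$. Jensen's inequality gives
$$\mathbb E[S_{jm}-\hat L_j]\le r_{jm}.\tag{5}$$

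The conditional mean $\mathbb E[\Psi_o\mid Z^j,T^j]=e^{-S_{jm}}p_1(o\mid Z^j,T^j)$ is nonincreasing in each $T_i$. To see this, replace a uniformly chosen observation of block $i$ in $A_\eta^+$ by a fresh draw from $\nu_1(\cdot\mid A_\eta^-)$. This produces the conditional law with count $T_i-1$ and cannot decrease $\Psi_o$.

In the average defining $\tilde p$, keep only the count vectors that are coordinatewise at most the observed $T^j$. We obtain
$$\hat L_j\le S_{jm}-\imath_j+\delta_j,\qquad \delta_j=-\sum_{i\le j}\log\Pr[\mathrm{Bin}(M_i,\gamma')\le T_i].\tag{6}$$

Each summand of $\delta_j$ is $O(m)$. By Hoeffding's inequality, it is $O(e^{-c'm})$ for some $c'>0$ whenever $M_i\ge m(q_++q_-)/2$ and $T_i\ge M_i(\gamma+\gamma')/2$. These conditions fail with probability $O(e^{-c'm})$. Thus $\mathbb E[\delta_j]=O(Ne^{-c'm})\le1$ for all $j\le J$, when $N$ is large.

Group the block indices into windows $[k^6,(k+1)^6)$. For $j$ in the window starting at $j_0=k^6$, define the gap
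$$G_j=S_{jm}-\hat L_j-\imath_{j_0}.$$
The outputs $O^{j_0}$ do not depend on later data, so
$$\imath_j-\imath_{j_0}=\log\frac{p_1(O^j\mid O^{j_0},Z^j,T^j)}{p_1(O^j\mid O^{j_0},Z^j)}.$$
It follows that $\mathbb E[(\imath_j-\imath_{j_0})^-]\le\mathbb E[e^{-(\imath_j-\imath_{j_0})}]\le1$. By (6), $G_j\ge\imath_j-\imath_{j_0}-\delta_j$. Together with (5), this gives
$$\mathbb E[G_j^-]\le2,\qquad r_{jm}\ge I_{j_0}+\mathbb E[G_j^+]-2.\tag{7}$$

**Step 3: The information needed to follow the path.** Put
$$\xi_j=\varepsilon(T_j-\gamma M_j),\qquad \iota_j=I(T_{j+1};G_j+\xi_{j+1}\mid M_{j+1}).$$
Consider one window, with $j_0=k^6$ and $j_1=(k+1)^6\le J$. Let
$$\mathcal A=(Z^{j_1},T^{j_0},O^{j_0}),\qquad \mathbf T=(T_{j_0+1},\dots,T_{j_1}),\qquad \Sigma=\sum_{j_0<j\le j_1}T_j.$$
The entropy of $\Sigma$ is at most $\log(1+mj_1)$. The chain rule therefore gives
$$I_{j_1}-I_{j_0}\ge I(\mathbf T;O^{j_1}\mid\mathcal A)\ge I(\mathbf T;O^{j_1},\Sigma\mid\mathcal A)-\log(1+mj_1).$$
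The entries of $\mathbf T$ are independent given $\mathcal A$. Expanding backwards in time, we get
$$I(\mathbf T;O^{j_1},\Sigma\mid\mathcal A)=\sum_{j=j_0}^{j_1-1}\Big[H(T_{j+1}\mid M_{j+1})-H(T_{j+1}\mid\mathcal A,O^{j_1},\Sigma,T_{j+2},\dots,T_{j_1})\Big].$$
The conditioning in the second entropy determines $M_{j+1}$, $S_{(j+1)m}$, $\hat L_j$ and $\imath_{j_0}$. It also determines $S_{(j+1)m}-S_{jm}-\xi_{j+1}$, which is a function of $Z$. Hence it determines $G_j+\xi_{j+1}$, and each bracket is at least $\iota_j$. Summing over windows yields
$$I_{k^6}\ge\sum_{1\le i<k^6}\iota_i-k\log(1+mk^6).\tag{8}$$

**Step 4: The Airy bound for one block.** We show that, for every $\ell\ge m$,
$$\iota_j\ge\frac{2mv_\eta}{\ell^2}\Big(a-\eta-\frac{\mathbb E[G_j^+]}{\ell}-O\Big(\frac m\ell\Big)\Big).\tag{9}$$
The implied constant does not depend on $j$, $m$ or $\ell$.

Write $G,M,\xi$ for $G_j,M_{j+1},\xi_{j+1}$. The pair $(M,\xi)$ is independent of $G$. Moreover, $\mathbb E[\xi]=0$, $\mathbb E[\xi^2]=mv_\eta$ and $|\xi|\le\varepsilon m$.

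Take $u$ from Lemma 3 and set $\lambda(y)=\frac2\ell u(y/\ell)$. Given $M$, the log-moment generating function of $\xi$ is $M\chi$, where
$$\chi(\lambda)=\tfrac12\varepsilon^2\gamma(1-\gamma)\lambda^2+O(|\lambda|^3).$$
Apply the Donsker–Varadhan inequality conditionally on $(G+\xi,M)$:
$$\iota_j\ge\mathbb E[\xi\,\lambda(G+\xi)]-\mathbb E[M\chi(\lambda(G+\xi))].$$
Taylor expansion around $G$ shows that the right-hand side equals
$$\frac{2mv_\eta}{\ell^2}\Big(\mathbb E\big[u'(G/\ell)-u(G/\ell)^2\big]+O(m/\ell)\Big).$$
Lemma 3 and $\mathbb E[G^-]\le2$ give (9).

**Step 5: Summing over blocks.** Insert (8) into (7), multiply by $j^{-4/3}$, and sum over $j\le J$. The error terms add up to $O(\log m)$, so
$$\sum_{j\le J}j^{-4/3}r_{jm}\ge\sum_{i\le J}\Big(\omega_i\iota_i+i^{-4/3}\mathbb E[G_i^+]\Big)-O(\log m),$$
where
$$\omega_i=\sum_{(\lfloor i^{1/6}\rfloor+1)^6\le j\le J}j^{-4/3}.$$
All terms of the sum over $i$ are nonnegative. Keep those with $m^3\le i\le J/m$. On this range, $\omega_i=(3+o(1))i^{-1/3}$ uniformly as $N\to\infty$.

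Apply (9) with
$$\ell^3=2mv_\eta\,\omega_i\,i^{4/3}=(6+o(1))\,v_\eta mi.$$
Then $m/\ell\to0$, and the terms containing $\mathbb E[G_i^+]$ cancel. The $i$-th term is at least $(a-\eta-o(1))(6v_\eta m)^{1/3}/i$. Summing gives
$$\sum_{j\le J}j^{-4/3}r_{jm}\ge(a-\eta-o(1))(6v_\eta m)^{1/3}\log N.$$

The divergence between the transcripts is nondecreasing in time. Hence $r_n\ge r_{jm}-m\kappa$ for $(j-1)m<n\le jm$. Since also $r_n\ge0$,
$$\sum_{n\le N}n^{-4/3}r_n\ge m^{-1/3}\sum_{j\le J}j^{-4/3}r_{jm}-O(m^{2/3}).$$
We have $m^{2/3}=o(\log N)$. Letting $N\to\infty$ and then $\eta\to0$ proves part (i).

**Step 6: From deficits to stopping times.** Suppose that, for some $\Gamma>0$ and all large integers $b$,
$$\kappa\,\mathbb E[\tau^{(b)}]\le b+\Gamma(b/\kappa)^{1/3}.\tag{10}$$
To prove part (ii), it suffices to show that $\Gamma\ge a(6v)^{1/3}$.

Let $B_n$ count the tests that have stopped by time $n$ with decision 1. Correctness gives
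$$\mathbb P_0(B_n\ge k)\le\sum_{b\ge k}e^{-b}\le2e^{-k},\qquad \mathbb E[B_n]\ge\sum_b\mathbb P_1(\tau^{(b)}\le n)-1.$$
The first inequality implies $\mathbb E_0[e^{nB_n/(n+1)}]\le2n+4$. By the Donsker–Varadhan inequality and $r_n\ge0$,
$$\sum_b\mathbb P_1(\tau^{(b)}\le n)\le n\kappa-r_n+O(\log(n+1)).\tag{11}$$

For $x\ge1$, let $\Theta(x)=\int_x^\infty y^{-4/3}\mathbf 1\{y\le N\}\,dy$. This function is convex. For integer $x$, it is at most $\sum_{x\le n\le N}n^{-4/3}$. Jensen's inequality gives
$$\sum_{n\le N}n^{-4/3}\sum_b\mathbb P_1(\tau^{(b)}\le n)\ge\sum_b\Theta\big(\mathbb E[\tau^{(b)}]\big)=\int_1^Ny^{-4/3}\,\#\{b:\mathbb E[\tau^{(b)}]\le y\}\,dy.$$
By (10), the count in the integral is at least $\kappa y-\Gamma y^{1/3}-O(1)$. We now compare with (11), using $\sum_{n\le N}n^{-1/3}=\int_1^Ny^{-1/3}dy+O(1)$. The result is
$$\sum_{n\le N}n^{-4/3}r_n\le\Gamma\log N+O(1).$$
Part (i) forces $\Gamma\ge a(6v)^{1/3}$, which proves part (ii). ∎
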